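\documentclass[reqno]{amsart}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\OPm}{OP_{\mathrm m}}
\newcommand{\OPe}{OP_{\mathrm e}}
\newcommand{\OPd}{OP_{\mathrm d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{abstract}
Robust invariant ellipsoids and their state-feedback gains are computed, from a model or from data, by solving linear matrix inequalities that depend on one scalar and searching over that scalar.
We prove that deciding whether such an ellipsoid exists is NP-hard, even for a known nilpotent system with symmetric polytopic state constraints and box input constraints.
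In dimension $n$, the feasible scalars and the feasible gains can have $2^{\Omega(n)}$ connected components.
The largest volume is NP-hard to approximate within any factor $2^{\mathrm{poly}(n)}$, even when a feasible solution is given.
These results use a growing number of inputs, numbers written in binary, and exponentially small margins in the disturbance bound.
The hardness of existence carries over to the direct data-driven setting of Zhong, Zamani and Caccamo, so the necessary and sufficient condition they ask for cannot be checkable in polynomial time unless $\mathrm P=\mathrm{NP}$.
Finally, when the dimension is unrestricted, we show that one monotonicity relation is the only restriction, up to uniform approximation on compact intervals, on the function being searched.
A geometric grid is then optimal, within one query, among deterministic searches that use only feasibility queries.
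\end{abstract}

\title[The Scalar Search for Invariant Ellipsoids Is NP-Hard]{Synthesizing Invariant Ellipsoids for Constrained Linear Systems: The Exact Scalar Search Is NP-Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}\label{sec1}
A common way to keep a disturbed linear system inside a safe set is to find an ellipsoid in that set and a linear feedback that makes the ellipsoid invariant.
The appeal of this approach is computational.
Once a single scalar $\kappa$ is fixed, the design conditions are linear matrix inequalities (LMIs)~\cite{BEFB,ANP,NPT}, and only a one-dimensional search remains.
This paper is about the cost of that search.

Our starting point is the work of Zhong, Zamani and Caccamo~\cite{ZZC}, who call these ellipsoids $\gamma$-robust safety invariant ($\gamma$-RSI) sets, with $\gamma$ the disturbance bound.
They give a \emph{model-based} program $\OPm$ and, using the multipliers of~\cite{BDT}, a \emph{direct data-driven} program $\OPd$ that needs only one input-state trajectory.
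They suggest finding the largest feasible $\kappa$ by bisection.
They also state that the model-based condition is necessary and sufficient, and leave a data-driven counterpart as an open question~\cite[Remark 3.10]{ZZC}.
This suggests that the obstacle to an exact and efficient method is the uncertainty about the model.
We show that there is already an obstacle when the model is known.

Earlier results on the scalar search concern a trace criterion.
For a fixed gain, this criterion is convex in the scalar~\cite{NPT}.
When the gain is optimized too, Peregudin and Furtat~\cite{PF} found numerically a continuous-time example with at least two local minima.
Dinh, Dogadin and Peregudin~\cite{DDP} use monotonicity to obtain a search that stops at any prescribed tolerance.
These works do not give a complexity lower bound.
Hardness is known for general bilinear matrix inequalities~\cite{TO} and for stabilization with bounds on the entries of the gain~\cite{BT}.
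Topological obstructions to convex formulations are known for decentralized gains, which can form exponentially many components~\cite{FL}, and for gains that must stabilize a family of plants~\cite{Obs}.
Our problem has one plant and an unstructured gain, and it is convex in all variables but one.
To our knowledge, its complexity has not been determined.

We prove the following results, both for $\OPm$ and for the exact description of $\gamma$-RSI sets.
\begin{enumerate}
\item The satisfying assignments of any formula in conjunctive normal form can be encoded in the feasible values of $\kappa$ (Theorem~\ref{thm:encode}).
Hence there can be exponentially many components (Corollary~\ref{cor:comp}), feasibility is NP-hard, and the volume objective is NP-hard to approximate (Theorem~\ref{thm:hard}).
The number of inputs grows with the formula and the margins are exponentially small (cf.\ Remark~\ref{rem:weak}).
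\item The hardness of feasibility persists for a single trajectory that satisfies the usual rank condition (Theorem~\ref{thm:data}).
Unless $\mathrm P=\mathrm{NP}$, the question in~\cite[Remark 3.10]{ZZC} therefore has no answer that can be checked in polynomial time.
\item With no bound on the dimension, the largest feasible $\gamma$, as a function of $\kappa$ on a compact interval, can approximate every positive continuous function that obeys one monotonicity relation (Theorem~\ref{thm:profile}).
This determines, within one, the number of feasibility queries that a deterministic search needs (Corollary~\ref{cor:query}).
\end{enumerate}
The two formulations have to be treated separately, because the necessity claim in~\cite{ZZC} is incorrect.
Theorem~\ref{thm:loss} determines the worst-case gap between them within a factor of two.

The idea that one nonconvex direction over a polytope can cause NP-hardness is due to Pardalos and Vavasis~\cite{PV}; see also Matsui~\cite{Mat}.
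Our encoding of bits is a variant of Yarotsky's folding construction for the square function~\cite{Yar}, which is used for quadratic optimization in~\cite{BHH}.
The new step is to realize such a problem within the rigid form of the invariance conditions, where $\kappa$ enters only as a contraction rate and through a scalar margin.
We do this with delay lines.

Section~\ref{sec2} defines the programs and the questions.
Section~\ref{sec3} states the results, Section~\ref{sec4} solves a three-dimensional example in closed form, and Section~\ref{sec5} concludes.
The proofs are collected in the Appendix.

\section{Preliminaries and Problem Formulation}\label{sec2}
\subsection{Notations}
The Euclidean norm is $\|\cdot\|$, and $\|\cdot\|_1$, $\|\cdot\|_\infty$ have their usual meaning.
We write $e_j$ for the $j$-th coordinate vector, $\I$ for an identity matrix, $[x;y]$ for stacked vectors, and $K(i,j)$ for an entry of a matrix $K$.
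The semidefinite order is $\preceq$.
For $Q\succ0$, let $\mathcal E(Q):=\{x\mid x^\top Q^{-1}x\le1\}$.
A \emph{formula} is a conjunction of clauses, each being a set of literals.
Assignments are vectors $\sigma\in\{-1,1\}^m$, where $1$ means true.
In complexity statements, all numbers are rational and written in binary.

\subsection{System}
Consider the system
\begin{equation}\label{eq:sys}
x(k+1)=Ax(k)+Bu(k)+d(k),\qquad \|d(k)\|^2\le\gamma,
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $\gamma>0$.
Finitely many row vectors $a_i$ and $b_j$ define the safety set and the input set,
\[
S=\{x\mid a_ix\le1\ \forall i\},\qquad U=\{u\mid b_ju\le1\ \forall j\}.
\]
We call $(A,B,S,U)$ an \emph{instance}, and put $A_K:=A+BK$ for a gain $K\in\R^{m\times n}$.

In the data-driven setting, $(A,B)$ is replaced by a trajectory $x(0),\ldots,x(N)$, $u(0),\ldots,u(N-1)$.
With $z(k):=[x(k);u(k)]$, the systems consistent with it form the set
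\[
\mathcal F:=\big\{(\tilde A,\tilde B)\ \big|\ \|x(k+1)-[\tilde A\ \ \tilde B]z(k)\|^2\le\gamma,\ 0\le k<N\big\}.
\]

\subsection{Problem Formulation}
The next definition is~\cite[Definition 3.1]{ZZC}, with the input constraint made explicit.

\begin{definition}\label{def:rsi}
The ellipsoid $\mathcal E(Q)$ is a \emph{$\gamma$-RSI set with gain $K$} if $\mathcal E(Q)\subseteq S$, $K\mathcal E(Q)\subseteq U$, and $A_Kx+d\in\mathcal E(Q)$ whenever $x\in\mathcal E(Q)$ and $\|d\|^2\le\gamma$.
\end{definition}

The two inclusions are equivalent to
\begin{equation}\label{eq:con}
a_iQa_i^\top\le1\quad\forall i,\qquad b_jKQK^\top b_j^\top\le1\quad\forall j.
\end{equation}

\begin{definition}\label{def:op}
Let $\gamma>0$ and $\kappa\in(0,1)$.
The following programs maximize $\det Q$ over $Q\succ0$ and $K$, subject to~\eqref{eq:con} and
\begin{align}
\OPm(\gamma,\kappa):&\quad A_KQA_K^\top\preceq\kappa Q,\quad Q\succeq\gamma p^{-2}\I,&&p=p(\kappa):=1-\sqrt\kappa;\label{eq:opm}\\
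\OPe(\gamma,\kappa):&\quad \kappa^{-1}A_KQA_K^\top+\gamma p^{-2}\I\preceq Q,&&p=p(\kappa):=\sqrt{1-\kappa}.\label{eq:ope}
\end{align}
The program $\OPd(\gamma,\kappa)$ is $\OPm(\gamma,\kappa)$ with the first inequality in~\eqref{eq:opm} replaced by the existence of $\lambda_0,\ldots,\lambda_{N-1}>0$ such that
\begin{equation}\label{eq:opd}
\kappa\xi^\top Q\xi-\zeta^\top W\zeta-\sum_{k=0}^{N-1}\lambda_k\Big(\gamma\|\xi\|^2-\big(\xi^\top x(k+1)-\zeta^\top z(k)\big)^2\Big)\ge0
\end{equation}
for all $\xi\in\R^n$ and $\zeta\in\R^{n+m}$, where $W:=[\I;K]\,Q\,[\I;K]^\top$.
\end{definition}

For fixed $\kappa$, Schur complements turn these constraints into LMIs in $Q$, $KQ$ and the $\lambda_k$.
In that form, $\OPm$ and $\OPd$ are Definitions 3.5 and 3.8 of~\cite{ZZC}.
We omit the value $\kappa=1$ allowed there, since it certifies invariance only for $\gamma=0$.
The program $\OPe$ is the classical exact description of invariant ellipsoids; see~\cite{NPT}.
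For completeness, the Appendix contains a proof of the version we use.

\begin{lemma}\label{lem:exact}
Suppose $A_K\ne0$.
Then $\mathcal E(Q)$ is a $\gamma$-RSI set with gain $K$ if and only if $(Q,K)$ is feasible for $\OPe(\gamma,\kappa)$ for some $\kappa\in(0,1)$.
\end{lemma}

From now on, $OP$ stands for either $\OPm$ or $\OPe$, and $p$ is the corresponding decreasing bijection of $(0,1)$.
Every statement about $OP$ holds for both choices, although the instances constructed may depend on the choice.
It is immediate from~\eqref{eq:opm} and~\eqref{eq:ope} that a pair feasible for $OP(\gamma,\kappa)$ is feasible for $OP(\gamma',\kappa')$ whenever
\begin{equation}\label{eq:mono}
\kappa'\ge\kappa\qquad\text{and}\qquad \gamma'/p(\kappa')^2\le\gamma/p(\kappa)^2 .
\end{equation}

\begin{problem}\label{prob}
What restrictions besides~\eqref{eq:mono} apply to the feasible values of $(\gamma,\kappa)$?
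Can the existence of a feasible $\kappa$, or of a $\gamma$-RSI set, be decided in polynomial time from a model or from data?
\end{problem}

\section{Main Results}\label{sec3}
\subsection{$\gamma$-RSI Sets and the Program $\OPm$}
Every solution of $\OPm$ gives a $\gamma$-RSI set.
The converse is asserted in~\cite[Theorems 3.4 and 3.6]{ZZC}, but it holds only after $\gamma$ is reduced.

\begin{theorem}\label{thm:loss}
Let $\mathcal E(Q)$ be a $\gamma$-RSI set with gain $K$ and longest semi-axis $R\sqrt\gamma$.
Then $(Q,K)$ is feasible for $\OPm(\gamma/(2R),\kappa)$ for some $\kappa$.
Conversely, for every $R>1$ there is an instance with $n=2$ that has a $1$-RSI set with longest semi-axis $R$, while $\OPm(\gamma',\kappa)$ is infeasible for all $\gamma'>1/R$ and all $\kappa\in(0,1)$.
\end{theorem}

A lower bound for one formulation thus does not imply one for the other.
The next construction handles both.

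\subsection{Delay Lines}
\begin{definition}\label{def:line}
Let $D\ge1$ be an integer, let $M,\rho,\bar u_1,\ldots,\bar u_m>0$, and let $f_i(y)=\ell_i[1;y]$ be finitely many affine functions on $\R^m$.
The associated \emph{delay line} has state $x=[x^{(0)};x^{(1)};\ldots;x^{(D)}]$, with $x^{(0)}\in\R$ and $x^{(j)}\in\R^{m+1}$ for $j\ge1$.
It is the instance given by
\begin{gather*}
Ax+Bu=\big[\,0;\ M[x^{(0)};u];\ x^{(1)};\ \ldots;\ x^{(D-1)}\big],\\
S=\big\{x\ \big|\ |\ell_ix^{(D)}|\le M\ \forall i,\ \|x\|_\infty\le\rho\big\},\qquad U=\textstyle\prod_{j=1}^m[-\bar u_j,\bar u_j].
\end{gather*}
\end{definition}

Here $n=1+D(m+1)$ and $A^{D+1}=0$, and $S$ is a compact symmetric polytope.
For large $M$ and $\rho$, the program $OP$ nearly reduces to linear inequalities in the first column of the gain.

\begin{lemma}\label{lem:line}
Consider a delay line, $\gamma>0$, $\kappa\in(0,1)$ and $p=p(\kappa)$.
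\begin{enumerate}
\item[(a)] If $(Q,K)$ is feasible for $OP(\gamma,\kappa)$, then $y:=Ke_1$ satisfies
\[
\sqrt\gamma\,|y_j|\le p\bar u_j\quad\forall j,\qquad \sqrt\gamma\,|f_i(y)|\le p\kappa^{D/2}\quad\forall i.
\]
\item[(b)] Suppose that $y\in\R^m$ satisfies $\gamma\big(D+M^2(1+\|y\|^2)\big)\le p^2\kappa^D\rho^2$ and
\[
\sqrt\gamma\,|y_j|\le p\bar u_j\quad\forall j,\qquad
\sqrt\gamma\Big(|f_i(y)|+\frac{\sqrt D\,\|\ell_i\|}{M}\Big)\le p\kappa^{D/2}\quad\forall i.
\]
Then $K:=ye_1^\top$ and $Q:=\gamma p^{-2}\sum_{j=0}^{D}\kappa^{-j}A_K^j(A_K^j)^\top$ are feasible for $OP(\gamma,\kappa)$.
Moreover, $Q\preceq\rho^2\I$ and $\kappa Q-A_KQA_K^\top=\kappa\gamma p^{-2}\I$.
\end{enumerate}
\end{lemma}

An immediate constraint therefore has the allowance $p$, and a delayed one has the allowance $p\kappa^{D/2}$.
For $D=4$ and $p$ near $4/5$, the second is a decreasing, strictly convex function of the first.
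The gain must keep a convex piecewise affine function \emph{below} this convex curve, and the two can meet in exponentially many places.

\subsection{Hardness of the Model-based Computation}
\begin{theorem}\label{thm:encode}
For $m\ge1$, let $\varepsilon_m:=10^{-16}2^{-12m}$.
There are pairwise disjoint compact intervals $I_\sigma\subset(0,1)$, $\sigma\in\{-1,1\}^m$, with the following property.
From any formula $\varphi$ in $m$ variables one can compute, in polynomial time, a delay line with $m$ inputs and $n=4m+5$ states such that:
\begin{enumerate}
\item[(a)] If $(Q,K)$ is feasible for $OP(1,\kappa)$, then $p(\kappa)$ and $K(1,1)$ both lie in $I_\sigma$ for some assignment $\sigma$ that satisfies $\varphi$.
\item[(b)] From any $\sigma$ that satisfies $\varphi$ one can compute, in polynomial time, a number $\kappa$ and a pair $(Q,K)$ with $p(\kappa),K(1,1)\in I_\sigma$ that is feasible for $OP((1+\varepsilon_m)^2,\kappa)$, and hence for $OP(1,\kappa)$.
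\end{enumerate}
The number of inequalities defining $S$ is linear in $m$ plus the number of clauses.
\end{theorem}

The formula with no clauses gives a lower bound that needs no complexity assumption.

\begin{corollary}\label{cor:comp}
For every $m\ge1$ there is an instance with $n=4m+5$ and $O(n)$ inequalities in which each of the sets
\begin{gather*}
\{\kappa\mid OP(1,\kappa)\text{ is feasible}\},\\
\mathcal K:=\{K\mid (Q,K)\text{ is feasible for }OP(1,\kappa)\text{ for some }Q,\kappa\}
\end{gather*}
has at least $2^m$ connected components.
In particular, $\mathcal K$ is not a union of fewer than $2^m$ continuous images of convex sets.
\end{corollary}

For $OP=\OPe$, the set $\mathcal K$ consists of all gains that admit a $1$-RSI set.
No continuous change of variables, with any number of auxiliary variables, describes these gains as a union of subexponentially many LMI sets.
We now turn to the computational consequences.

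\begin{theorem}\label{thm:hard}
Let $A$ and $B$ be known.
\begin{enumerate}
\item[(a)] It is NP-hard to decide whether a $1$-RSI set exists, and it is NP-hard to decide whether $\OPm(1,\kappa)$ is feasible for some $\kappa\in(0,1)$.
Both statements hold even if $A^5=0$, $S$ is a compact symmetric polytope, and $U$ is a box.
\item[(b)] For every fixed polynomial $q$ with positive integer coefficients, it is NP-hard to approximate within a factor $2^{q(n)}$ the supremum of the volume of $\mathcal E(Q)$ over all $\kappa$ and all pairs feasible for $OP(1,\kappa)$.
This holds even if $S$ and $U$ are compact and a feasible triple $(\kappa,Q,K)$ is part of the input.
For $OP=\OPe$, the supremum in these instances is that over all $1$-RSI sets.
\item[(c)] Given an instance and $\varepsilon\in(0,1)$, consider the task of distinguishing the case that $OP(1+\varepsilon,\kappa)$ is feasible for some $\kappa$ from the case that $OP(1,\kappa)$ is feasible for no $\kappa$.
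Under the exponential time hypothesis~\cite{IP}, there is $c>0$ such that this cannot be done in time $\varepsilon^{-c}$ times a polynomial in the input size.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:weak}
The small margin $\varepsilon_m$ is inherent.
If $S$ lies in a centered ball of radius $r\ge2$, feasibility with $\gamma\ge1$ forces $p\ge1/r$.
By~\eqref{eq:mono}, the task in Theorem~\ref{thm:hard}(c) is then solved by testing $OP(1,\kappa)$ at the values $p=r^{-1}(1+\varepsilon)^{i/2}<1$, $i\ge0$.
This takes $O(\varepsilon^{-1}\log r)$ feasibility tests.
Monotonicity is used in a similar way in~\cite{DDP}.
Part (c) says that the power of $1/\varepsilon$ cannot be replaced by the logarithm that bisection would give, whatever the algorithm.
\end{remark}

\subsection{Hardness of the Direct Data-driven Computation}
The delay lines above can be excited by one short trajectory, which transfers the result to the setting of~\cite{ZZC}.

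\begin{theorem}\label{thm:data}
Given $S$, $U$, $\gamma=1$ and a single trajectory, each of the following questions is NP-hard:
\begin{enumerate}
\item[(a)] Is $\OPd(1,\kappa)$ feasible for some $\kappa\in(0,1)$?
\item[(b)] Is there a pair $(Q,K)$ such that $\mathcal E(Q)$ is a $1$-RSI set with gain $K$ for every system in $\mathcal F$?
\end{enumerate}
This holds even if the trajectory is generated with $d\equiv0$, $N=n+m$, and the matrix $[z(0)\ \cdots\ z(N-1)]$ has nonzero, pairwise orthogonal columns.
\end{theorem}

A necessary and sufficient data-driven condition, as sought in~\cite[Remark 3.10]{ZZC}, would answer question (b).
In the instances of the proof, the answer is the same for $\mathcal F$ as for the true system alone.
Thus the difficulty cannot be removed by better data or by a less conservative treatment of $\mathcal F$.

\subsection{The Shape of the Scalar Search}
Irregular behavior in $\kappa$ is not confined to small margins.
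For an instance with compact $S$, define the \emph{profile}
\[
\gamma^*(\kappa):=\sup\{\gamma>0\mid OP(\gamma,\kappa)\text{ is feasible}\},\qquad\sup\emptyset:=0 .
\]

\begin{theorem}\label{thm:profile}
Let $J=[\kappa_-,\kappa_+]$ with $0<\kappa_-<\kappa_+<1$.
A continuous function $\Gamma:J\to(0,\infty)$ is a uniform limit on $J$ of profiles, of instances of any dimension, if and only if $\Gamma(\kappa)/p(\kappa)^2$ is nondecreasing.
Delay lines suffice for the approximation.
\end{theorem}

In particular, a profile can rise arbitrarily steeply at any point, and only its rate of descent is limited.
A peak can therefore be hidden between any two values of $\kappa$ that a search has tried.

\begin{corollary}\label{cor:query}
Let $J$ be as above, let $\varepsilon>0$, and put
\[
H:=\frac{2\ln\big(p(\kappa_-)/p(\kappa_+)\big)}{\ln(1+\varepsilon)} .
\]
Consider deterministic algorithms that access an instance, of unknown dimension, only by asking whether $OP(\gamma,\kappa)$ is feasible for chosen $\gamma>0$ and $\kappa\in J$.
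To distinguish the case that $OP(1+\varepsilon,\kappa)$ is feasible for some $\kappa\in J$ from the case that $OP(1,\kappa)$ is feasible for no $\kappa\in J$, it suffices to make $\lceil H\rceil$ queries, and at least $H-1$ queries are needed in the worst case.
\end{corollary}

\section{Case Study}\label{sec4}
Bisection already fails with three states and one input.
Take $\gamma=1$ and
\[
A=\begin{bmatrix}0&0&0\\561&0&0\\0&1&0\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1\\0\end{bmatrix},\qquad |x_3|\le2000,\qquad |u|\le615 .
\]
Put $s:=\sqrt\kappa$ and $y:=K(1,1)$.
For every gain, $e_3^\top A_Ke_2=1$ and $e_3^\top A_K^2e_1=561+y$.
By~\eqref{eq:opm}, we have $(1-s)^{-2}A_K^j(A_K^j)^\top\preceq s^{2j}Q$ for $j\ge0$.
So every solution of $\OPm(1,\kappa)$ satisfies
\[
|y|\le615(1-s),\qquad 1\le2000\,s(1-s),\qquad |561+y|\le2000\,s^2(1-s).
\]
Conversely, these inequalities make
\[
K=[y\ \ 0\ \ 0],\qquad Q=\diag\big((1-s)^{-2},\ 2000^2s^2,\ 2000^2\big)
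\]
feasible.
The first and third can be met by some $y$ exactly when
\[
(1-s)(615+2000s^2)-561=-2000(s-0.15)(s-0.4)(s-0.45)\ge0 .
\]
With $s_0:=(1-\sqrt{0.998})/2$, the feasible values of $\kappa$ are therefore
\[
[s_0^2,\ 0.0225]\ \cup\ [0.16,\ 0.2025].
\]
Consider bisection on $(0,1)$ that moves down after an infeasible trial and up after a feasible one.
It rejects $1/2$, $1/4$, $1/8$, $1/16$ and $1/32$, accepts $1/64$, and converges to $0.0225$.
The largest feasible value is nine times larger.

\section{Conclusions}\label{sec5}
The one scalar that separates invariant-ellipsoid synthesis from convex optimization makes the exact problem NP-hard, both from a model and from data, and it can split the admissible gains into exponentially many components.
Approximate feasibility remains accessible by a grid, which is optimal within one query among deterministic searches that use only feasibility queries and work in every dimension.
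Our reductions need a growing number of inputs and of constraints.
They leave open the complexity for a fixed number of inputs, and for the single trace criterion of~\cite{PF,DDP}.

\begin{thebibliography}{99}
\bibitem{ANP} J. Abedor, K. Nagpal, K. Poolla, A linear matrix inequality approach to peak-to-peak gain minimization, Int. J. Robust Nonlinear Control 6 (1996) 899--927.
\bibitem{BHH} B. Beach, R. Hildebrand, J. Huchette, Compact mixed-integer programming formulations in quadratic optimization, J. Global Optim. 84 (2022).
\bibitem{BDT} A. Bisoffi, C. De Persis, P. Tesi, Trade-offs in learning controllers from noisy data, Systems Control Lett. 154 (2021).
\bibitem{BT} V. Blondel, J. N. Tsitsiklis, NP-hardness of some linear control design problems, SIAM J. Control Optim. 35 (1997) 2118--2127.
\bibitem{BEFB} S. Boyd, L. El Ghaoui, E. Feron, V. Balakrishnan, Linear Matrix Inequalities in System and Control Theory, SIAM, 1994.
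\bibitem{DDP} N. T. Dinh, E. Dogadin, A. Peregudin, Globally certified invariant-ellipsoid control from data, arXiv:2609.39937.
\bibitem{FL} H. Feng, J. Lavaei, Connectivity properties of the set of stabilizing static decentralized controllers, SIAM J. Control Optim. 58 (2020).
\bibitem{IP} R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT, J. Comput. System Sci. 62 (2001) 367--375.
\bibitem{Mat} T. Matsui, NP-hardness of linear multiplicative programming and related problems, J. Global Optim. 9 (1996) 113--119.
\bibitem{NPT} S. A. Nazin, B. T. Polyak, M. V. Topunov, Rejection of bounded exogenous disturbances by the method of invariant ellipsoids, Autom. Remote Control 68 (2007) 467--486.
\bibitem{PV} P. M. Pardalos, S. A. Vavasis, Quadratic programming with one negative eigenvalue is NP-hard, J. Global Optim. 1 (1991) 15--22.
\bibitem{Pat} G. Pataki, On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues, Math. Oper. Res. 23 (1998) 339--358.
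\bibitem{PF} A. Peregudin, I. Furtat, New dualities in linear systems and optimal output control under bounded disturbances, arXiv:2302.09413.
\bibitem{Sion} M. Sion, On general minimax theorems, Pacific J. Math. 8 (1958) 171--176.
\bibitem{TO} O. Toker, H. \"Ozbay, On the NP-hardness of solving bilinear matrix inequalities and simultaneous stabilization with static output feedback, Proc. American Control Conference, 1995.
\bibitem{Obs} When can a control problem be turned into an LMI? Algebraic and topological obstructions to convexification, arXiv:2612.42821.
\bibitem{Yar} D. Yarotsky, Error bounds for approximations with deep ReLU networks, Neural Networks 94 (2017) 103--114.
\bibitem{ZZC} B. Zhong, M. Zamani, M. Caccamo, Synthesizing safety controllers for uncertain linear systems: A direct data-driven approach, arXiv:2206.00354.
\end{thebibliography}

\section*{Appendix}
\setcounter{equation}{0}
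\renewcommand{\theequation}{A.\arabic{equation}}

{\bf Proof of Lemma~\ref{lem:exact}}:
Put $T:=A_KQA_K^\top\ne0$.
Comparing support functions, $\mathcal E(Q)$ is invariant if and only if
\begin{equation}\label{eq:supp}
\sqrt{\xi^\top T\xi}+\sqrt\gamma\,\|\xi\|\le\sqrt{\xi^\top Q\xi}\qquad\forall\xi\in\R^n .
\end{equation}
For $a,b\ge0$ we have $\inf_{0<\kappa<1}\big(a/\kappa+b/(1-\kappa)\big)=(\sqrt a+\sqrt b)^2$.
Hence~\eqref{eq:ope} implies~\eqref{eq:supp}.

Conversely, assume~\eqref{eq:supp} and let $\mathcal X:=\{X\succeq0\mid\tr(QX)=1\}$.
For $X\in\mathcal X$, maximize $\tr(TY)$ over the compact set $\{Y\in\mathcal X\mid\tr Y=\tr X\}$.
The maximum is attained at an extreme point.
An extreme point of a section of the semidefinite cone by two linear equations has rank at most one~\cite{Pat}.
So there is $\xi$ with $\xi^\top Q\xi=1$, $\|\xi\|^2=\tr X$ and $\xi^\top T\xi\ge\tr(TX)$.
By~\eqref{eq:supp}, the function
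\[
\Phi(\kappa,X):=\tr(TX)/\kappa+\gamma\tr(X)/(1-\kappa)
\]
satisfies $\inf_\kappa\Phi(\kappa,X)\le1$.
It is continuous, convex in $\kappa$ and linear on the compact convex set $\mathcal X$.
The minimax theorem~\cite{Sion} gives $\inf_\kappa\max_X\Phi\le1$.
As $T\ne0$ and $\gamma>0$, the maximum tends to infinity at both ends of $(0,1)$, so the infimum is attained.
At a minimizer,~\eqref{eq:ope} holds.
$\hfill\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{thm:loss}}:
By~\eqref{eq:supp}, $Q\succeq\gamma\I$ and $R\ge1$.
If $A_K=0$, any $\kappa$ with $(1-\sqrt\kappa)^2\ge1/2$ works.
Otherwise, let $T:=A_KQA_K^\top$.
Lemma~\ref{lem:exact} gives $\alpha\in(0,1)$ with $T\preceq\alpha Q$ and $(1-\alpha)Q\succeq\gamma\I$.
From~\eqref{eq:supp} and $Q\preceq R^2\gamma\I$ we also get $T\preceq(1-1/R)^2Q$, and in particular $R>1$.
Let $s:=\min\{\sqrt\alpha,1-1/R\}$.
Then $T\preceq s^2Q$ and
\[
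(1-s)^2\ge(1-\sqrt\alpha)/R\ge(1-\alpha)/(2R).
\]
Thus $(Q,K)$ is feasible for $\OPm(\gamma/(2R),s^2)$.

For the second claim, take $A=\diag(0,1-1/R)$, $B=0$, $U=[-1,1]$ and $S=[-\sqrt R,\sqrt R]\times[-R,R]$.
The pair $Q=\diag(R,R^2)$, $K=0$ satisfies~\eqref{eq:con}, and it satisfies~\eqref{eq:ope} with equality for $\gamma=1$ and $\kappa=1-1/R$.
For any solution of $\OPm(\gamma',\kappa)$, the $(2,2)$ entry of the first inequality in~\eqref{eq:opm} gives $\sqrt\kappa\ge1-1/R$.
Hence $\gamma'R^2\le Q(1,1)\le R$.
$\hfill\blacksquare$

\medskip
{\bf Proof of Lemma~\ref{lem:line}}:
(a) Both programs imply $A_KQA_K^\top\preceq\kappa Q$ and $Q\succeq\gamma p^{-2}\I$, each with its own $p$.
Therefore $\gamma p^{-2}y_j^2\le e_j^\top KQK^\top e_j\le\bar u_j^2$.
For every row $a$ defining $S$, we likewise have
\[
\gamma p^{-2}(aA_K^De_1)^2\le aA_K^DQ(A_K^D)^\top a^\top\le\kappa^D aQa^\top\le\kappa^D .
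\]
Whatever the other columns of $K$ are, block $D$ of $A_K^De_1$ equals block $1$ of $A_Ke_1$, which is $M[1;y]$.
For the row $a$ with $ax=\ell_ix^{(D)}/M$, this gives $aA_K^De_1=f_i(y)$.

(b) The matrix $A_K$ maps each block into the next one, and $A_K^{D+1}=0$.
Hence $Q=\gamma p^{-2}\I+\kappa^{-1}A_KQA_K^\top$.
This is the stated identity, and it implies~\eqref{eq:opm} or~\eqref{eq:ope}, respectively.
With $\bar y:=[1;y]$, we have $Q=\gamma p^{-2}\diag(1,\Sigma_1,\ldots,\Sigma_D)$, where
\[
\Sigma_j=\Big(\sum_{i=0}^{j-1}\kappa^{-i}\Big)\I+\kappa^{-j}M^2\bar y\bar y^\top\preceq\kappa^{-D}\big(D\I+M^2\bar y\bar y^\top\big).
\]
The first hypothesis now gives $Q\preceq\rho^2\I$, which covers the constraint $\|x\|_\infty\le\rho$.
The remaining inequalities in~\eqref{eq:con} follow from $KQK^\top=\gamma p^{-2}yy^\top$ and
\[
M^{-2}\ell_i\Sigma_D\ell_i^\top\le\kappa^{-D}\big(|f_i(y)|+\sqrt D\,\|\ell_i\|/M\big)^2 .
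\]
This proves (b).
$\hfill\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{thm:encode}}:
Put $h:=16^{-m}$, $\delta:=10^{-7}h$ and $\varepsilon:=\delta^2h/100=\varepsilon_m$.

\emph{Step 1: a convex function that touches a parabola at the satisfying assignments.}
For $t\in\R^m$, set $t_{m+1}:=0$ and define the affine functions
\[
w_j^{\pm}(t):=3+t_{j+1}\pm4t_j\quad(1\le j\le m),\qquad L(t):=\sum_{j=1}^m16^{-j}(9+6t_{j+1}).
\]
Since $w_j^+w_j^-=9+6t_{j+1}+t_{j+1}^2-16t_j^2$, the quadratic terms telescope:
\begin{equation}\label{eq:tele}
L(t)-t_1^2=\sum_{j=1}^m16^{-j}w_j^+(t)\,w_j^-(t).
\end{equation}
Associate $w_j^+$ with the $j$-th variable and $w_j^-$ with its negation.
For a clause $C$, let $w_C$ be the sum of the functions associated with its literals.
Define
\[
v:=\max\big\{0,\ -w_j^\pm\ (1\le j\le m),\ 4-w_C\ (C\text{ a clause of }\varphi)\big\},\qquad G:=L+2v .
\]
Thus $G=\max_iG_i$, where the affine functions $G_i$ are $L$, $L-2w_j^\pm$ and $L+8-2w_C$.

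For an assignment $\sigma$, define $t^\sigma$ backwards by $t_j^\sigma:=\sigma_j(3+t^\sigma_{j+1})/4$.
Then $1/2\le\sigma_jt_j^\sigma\le1$.
If $\sigma$ and $\sigma'$ first differ at index $j$, then $|t_j^\sigma-t_j^{\sigma'}|\ge1$, and so
\begin{equation}\label{eq:sep}
|t_1^\sigma-t_1^{\sigma'}|\ge4^{1-j}\ge4\cdot4^{-m}.
\end{equation}
At $t^\sigma$, the function of a false literal vanishes, and that of a true literal lies in $[4,8]$.
By~\eqref{eq:tele}, $L(t^\sigma)=(t_1^\sigma)^2$.
Consequently,
\begin{equation}\label{eq:yes}
\sigma\text{ satisfies }\varphi\quad\Longrightarrow\quad -16m\le G_i(t^\sigma)\le(t_1^\sigma)^2\quad\forall i .
\end{equation}

Now let $\|t\|_\infty\le2$.
The smaller of $w_j^+$ and $w_j^-$ is $\mu_j:=3+t_{j+1}-4|t_j|\ge-v$, and the larger lies in $[1,13]$.
If $\mu_j\ge0$, their product is at least $\mu_j$.
Otherwise it is at least $-13|\mu_j|\ge|\mu_j|-14v$.
Using~\eqref{eq:tele} and $\sum_j16^{-j}\le1/15$, we get
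\begin{equation}\label{eq:slack}
G(t)-t_1^2\ \ge\ v(t)+\sum_{j=1}^m16^{-j}|\mu_j|\ \ge\ 0 .
\end{equation}
We claim that, for such $t$,
\begin{equation}\label{eq:no}
G(t)-t_1^2\le h\quad\Longrightarrow\quad|t_1-t_1^\sigma|\le4^{-m}\text{ for some $\sigma$ that satisfies }\varphi .
\end{equation}
Choose $\sigma$ with $\sigma_jt_j=|t_j|$.
By~\eqref{eq:slack}, $\sum_j|\mu_j|\le1$ and $v\le h$.
The function of the literal on variable $j$ that is false under $\sigma$ has value $\mu_j$ at $t$.
A falsified clause would thus have $w_C\le1$ and force $v\ge3$.
So $\sigma$ satisfies $\varphi$.
Moreover $t_j=\sigma_j(3+t_{j+1}-\mu_j)/4$, which gives
$|t_1-t_1^\sigma|\le\sum_j4^{-j}|\mu_j|\le4^mh=4^{-m}$.

\emph{Step 2: the allowance curve.}
Write $g(p):=p\kappa^2$, where $\kappa$ is determined by $p=p(\kappa)$.
Let $p_0:=4/5$, $g_0:=g(p_0)$, $g_1:=g'(p_0)$ and $g_2:=g''(p_0)/2$.
Explicitly,
\[
\begin{array}{c|ccccc}
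 & g(p) & g'(p) & g'''(p) & g_0 & g_2\\ \hline
\OPm & p(1-p)^4 & (1-p)^3(1-5p) & (1-p)(36-60p) & 0.00128 & 0.16\\
\OPe & p(1-p^2)^2 & (1-p^2)(1-5p^2) & 60p^2-12 & 0.10368 & 0.32
\end{array}
\]
In both cases, $0\le g\le1$, $|g'|\le1$ and $|g'''|\le48$ on $[0,1]$.
Also, $g$ is decreasing on $[1/2,1]$, and $g'\le-1/100$ on $[0.79,0.81]$.
Taylor's theorem gives, for $|\tau|\le2$,
\begin{equation}\label{eq:taylor}
\big|g(p_0+\delta\tau)-g_0-g_1\delta\tau-g_2\delta^2\tau^2\big|\le64\delta^3\le g_2\delta^2h/4 .
\end{equation}

\emph{Step 3: the instance.}
Identify $y\in\R^m$ with $t\in\R^m$ through $y_j=p_0+\delta t_j$.
Take the delay line with $D=4$, $\bar u_1=1$ and $\bar u_j=2$ for $j\ge2$, whose affine functions of $y$ are
\begin{align}
&\tfrac23g_0t_j&&(1\le j\le m),\label{eq:fbox}\\
&g_0+g_1\delta t_1+g_2\delta^2\big(G_i(t)-h/2\big)&&(\text{all }i).\label{eq:fmain}
\end{align}
With $\ell$ ranging over their coefficient rows, let
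\[
M:=\big\lceil(1+2\max_\ell\|\ell\|_1)/\varepsilon\big\rceil,\qquad\rho:=4000\,mM .
\]
All these numbers are rational and computable in polynomial time, and the number of inequalities is as claimed.
Define
\[
I_\sigma:=\big\{p\ \big|\ |p-p_0-\delta t_1^\sigma|\le\tfrac32\,4^{-m}\delta\big\}\subset[0.79,0.81].
\]
These intervals are disjoint by~\eqref{eq:sep}.

\emph{Step 4: proof of (a).}
By Lemma~\ref{lem:line}(a), $y=Ke_1$ satisfies $|y_1|\le p$, and all functions~\eqref{eq:fbox} and~\eqref{eq:fmain} have absolute value at most $g(p)$.
From~\eqref{eq:fbox} and $g\le1$ we first get $|t_1|\le1500$.
Hence $p\ge y_1\ge p_0-1500\delta\ge1/2$, and so $g(p)\le g_0+1500\delta\le4g_0/3$.
Using~\eqref{eq:fbox} again, $\|t\|_\infty\le2$.

Take the maximum over $i$ in~\eqref{eq:fmain} and apply~\eqref{eq:taylor} with $\tau=t_1$.
This yields
\[
g_2\delta^2\big(G(t)-t_1^2\big)+\big(g(y_1)-g(p)\big)\le g_2\delta^2h .
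\]
Both terms on the left are nonnegative, by~\eqref{eq:slack} and $1/2\le y_1\le p$.
So $G(t)-t_1^2\le h$, and~\eqref{eq:no} gives a satisfying $\sigma$ with $|y_1-p_0-\delta t_1^\sigma|\le4^{-m}\delta$.
Also $g(y_1)-g(p)\le\delta^2h$.
If $p$ exceeded $y_1+4^{-m}\delta/2$, Step 2 would give $g(y_1)-g(p)\ge4^{-m}\delta/200>\delta^2h$.
Therefore $0\le p-y_1\le4^{-m}\delta/2$, and both $p$ and $y_1=K(1,1)$ lie in $I_\sigma$.

\emph{Step 5: proof of (b).}
Let $t=t^\sigma$, $\gamma=(1+\varepsilon)^2$ and $p=(1+\varepsilon)y_1$.
Then $y_1,p\in I_\sigma$, and the corresponding $\kappa$ is rational.
We check the hypotheses of Lemma~\ref{lem:line}(b).
For the inputs, $\sqrt\gamma\,y_1=p$ and $\sqrt\gamma\,|y_j|\le2p$.
Since $g(p)\ge10^{-3}$,
\[
\gamma\big(4+M^2(1+\|y\|^2)\big)\le2(m+5)M^2\le16m^2M^2\le g(p)^2\rho^2 .
\]
By~\eqref{eq:yes} and~\eqref{eq:taylor}, each function~\eqref{eq:fmain} is at least $g_0-\delta-(16m+1)\delta^2>0$ and at most $g(y_1)-g_2\delta^2h/4\le g(y_1)-4\varepsilon$.
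Each function~\eqref{eq:fbox} has absolute value at most $2g_0/3\le g(y_1)-4\varepsilon$.
Thus every one of these functions $f$, with coefficient row $\ell$, satisfies
\[
\sqrt\gamma\,\big(|f(y)|+2\|\ell\|/M\big)\le(1+\varepsilon)\big(g(y_1)-3\varepsilon\big)\le g(y_1)-2\varepsilon\le g(p).
\]
Lemma~\ref{lem:line}(b) now provides an explicit rational pair $(Q,K)$.
$\hfill\blacksquare$

\medskip
{\bf Proof of Corollary~\ref{cor:comp}}:
Apply Theorem~\ref{thm:encode} to the formula with no clauses.
The continuous maps $\kappa\mapsto p(\kappa)$ and $K\mapsto K(1,1)$ send the two sets into $\bigcup_\sigma I_\sigma$, and both images meet each of the $2^m$ disjoint compact intervals.
This gives the number of components.
The last claim follows because a continuous image of a convex set is connected.
$\hfill\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{thm:hard}}:
(a) By Theorem~\ref{thm:encode}, $OP(1,\kappa)$ is feasible for some $\kappa$ if and only if $\varphi$ is satisfiable.
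In a delay line $A_K\ne0$ for every $K$.
So, by Lemma~\ref{lem:exact}, feasibility of $\OPe(1,\kappa)$ for some $\kappa$ is equivalent to the existence of a $1$-RSI set.

(b) The volume is a known multiple of $\sqrt{\det Q}$, so we work with the latter.
Let $\varphi$ use the variables $2,\ldots,m$, and obtain $\varphi'$ by adding variable $1$ as a positive literal to every clause.
Every $\sigma$ with $\sigma_1=1$ satisfies $\varphi'$.
Some $\sigma$ with $\sigma_1=-1$ does so if and only if $\varphi$ is satisfiable.

Take the delay line constructed above for $\varphi'$, of dimension $n_0=4m+5$.
Let $\beta$ be the value of $\sqrt\kappa$ at $p=p_0$, namely $1/5$ for $\OPm$ and $3/5$ for $\OPe$.
Append one state and one input,
\[
x_*(k+1)=\beta x_*(k)+u_*(k)+d_*(k),\qquad|u_*|\le2,\qquad|x_*|\le V,
\]
where $V:=2^{q(n_0+1)+1}V_0$ and $V_0:=16\rho^{n_0}/\delta$.
The new instance has polynomial size, and again $A_K\ne0$ for all $K$.
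The proof of Lemma~\ref{lem:line}(a) applies to it unchanged, with $y$ the first $m$ entries of $Ke_1$.
Hence Theorem~\ref{thm:encode}(a) applies as well.

If $p\in I_\sigma$, then $\sigma_1(p-p_0)\ge\delta(1/2-3/8)=\delta/8$.
On $[0.79,0.81]$, the derivative of $\sqrt\kappa$ with respect to $p$ is at most $-1$.
Therefore
\begin{equation}\label{eq:side}
\sigma_1(\beta-\sqrt\kappa)\ge\delta/8\qquad\text{whenever }p(\kappa)\in I_\sigma .
\end{equation}
A solution from Theorem~\ref{thm:encode}(b) can be extended block-diagonally by any scalars $Q_*,K_*$ with
\[
\kappa^{-1}(\beta+K_*)^2Q_*+p^{-2}\le Q_*,\qquad K_*^2Q_*\le4,\qquad 0<Q_*\le V^2 .
\]
Since $p^{-2}\le2$, the choice $K_*=-\beta$, $Q_*=4$ always works.
With $\sigma=(1,\ldots,1)$, it gives the feasible triple that is supplied with the input.

Suppose that $\varphi$ is satisfiable, and use a satisfying assignment of $\varphi'$ with $\sigma_1=-1$.
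By~\eqref{eq:side}, $1-\beta^2/\kappa\ge\sqrt\kappa-\beta\ge\delta/8$.
As $V^2\ge16/\delta$, we may take $K_*=0$ and $Q_*=V^2$.
The other block of $Q$ is at least $\I$, so $\sqrt{\det Q}\ge V$.

Suppose that $\varphi$ is unsatisfiable, and let $(\kappa,Q,K)$ be any feasible triple, not necessarily block-diagonal.
By Theorem~\ref{thm:encode}(a) and~\eqref{eq:side}, $\beta-\sqrt\kappa\ge\delta/8$.
The last row of $A_K$ is $\beta e_n^\top+r$, where $n=n_0+1$ and the last row $r$ of $K$ satisfies $rQr^\top\le4$.
The triangle inequality and $A_KQA_K^\top\preceq\kappa Q$ give
\[
\beta\sqrt{Q(n,n)}-2\le\sqrt\kappa\,\sqrt{Q(n,n)} .
\]
Thus $\sqrt{Q(n,n)}\le16/\delta$.
The other diagonal entries of $Q$ are at most $\rho^2$, so Hadamard's inequality gives $\sqrt{\det Q}\le V_0$.
A number lying between $2^{-q(n)}$ times the supremum and the supremum itself is therefore at least $2V_0$ in the first case, and at most $V_0$ in the second.

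(c) The hypothesis provides $c_0>0$ such that 3-SAT in $m$ variables cannot be decided in time $2^{c_0m}$ times a polynomial.
By Theorem~\ref{thm:encode} and~\eqref{eq:mono}, the stated task with $\varepsilon=\varepsilon_m$ decides satisfiability.
Since $\varepsilon_m^{-c}=10^{16c}2^{12cm}$, we can take $c=c_0/12$.
$\hfill\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{thm:data}}:
Take the delay line from the proof of Theorem~\ref{thm:encode}, built for $\OPm$ in (a) and for $\OPe$ in (b).
Put $\Theta:=[A\ \ B]$, $N:=5(m+1)=n+m$ and $\Lambda:=61N\rho^2$.
Generate the trajectory with $d\equiv0$, $x(0)=\Lambda e_1$, $u(5j)=\Lambda e_j$ for $1\le j\le m$, and $u(k)=0$ otherwise.
Each pulse leaves the line before the next one enters.
Hence $z(0),\ldots,z(N-1)$ are multiples of the $N$ distinct coordinate vectors, by factors $\Lambda$ or $M\Lambda$.
Moreover $x(k+1)=\Theta z(k)$, and $(A,B)\in\mathcal F$.

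(a) Setting $\zeta=\Theta^\top\xi$ in~\eqref{eq:opd} gives $A_KQA_K^\top\preceq\kappa Q$.
So a solution of $\OPd(1,\kappa)$ solves $\OPm(1,\kappa)$, and $\varphi$ is satisfiable.

Conversely, let $\varphi$ be satisfiable and take $(\kappa,Q,K)$ from Step 5.
Only~\eqref{eq:opd} remains to be checked.
By Lemma~\ref{lem:line}(b) and $\kappa\ge0.19^2$, we have $\kappa Q-A_KQA_K^\top\succeq\I/30$ and $\Theta W\Theta^\top=A_KQA_K^\top\preceq\rho^2\I$.
The diagonal entries of $W$ are at most $\rho^2$, so $W\preceq N\rho^2\I$.
Write $\zeta=\Theta^\top\xi+\omega$ and choose $\lambda_k=1/(60N)$.
The left side of~\eqref{eq:opd} is then at least
\[
\frac{\|\xi\|^2}{30}-2\sqrt N\rho^2\|\xi\|\|\omega\|-N\rho^2\|\omega\|^2-\frac{\|\xi\|^2}{60}+\frac{\Lambda^2\|\omega\|^2}{60N}.
\]
This is nonnegative, because $2\sqrt N\rho^2\|\xi\|\|\omega\|\le\|\xi\|^2/60+60N\rho^4\|\omega\|^2$ and $\Lambda^2/(60N)\ge61N\rho^4$.

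(b) A pair that works for all of $\mathcal F$ works for $(A,B)$.
By Lemma~\ref{lem:exact} and Theorem~\ref{thm:encode}(a), $\varphi$ is then satisfiable.

Conversely, if $\varphi$ is satisfiable, Theorem~\ref{thm:encode}(b) gives a $(1+\varepsilon_m)^2$-RSI set $\mathcal E(Q)$ with gain $K$ for $(A,B)$.
For $(\tilde A,\tilde B)\in\mathcal F$, every column of $[\tilde A\ \ \tilde B]-\Theta$ has norm at most $1/\Lambda$.
For $x\in\mathcal E(Q)$ we have $\|[x;Kx]\|_\infty\le\rho$, and hence
\[
\|(\tilde A+\tilde BK)x-A_Kx\|\le N\rho/\Lambda\le1/\rho\le\varepsilon_m .
\]
This error and a disturbance of norm at most $1$ add up to a vector of norm at most $1+\varepsilon_m$.
So $\mathcal E(Q)$ is a $1$-RSI set with gain $K$ for $(\tilde A,\tilde B)$.
$\hfill\blacksquare$

\medskip
{\bf Proof of Theorem~\ref{thm:profile}}:
By~\eqref{eq:mono}, $\gamma^*/p^2$ is nondecreasing for every instance, and this property passes to limits.

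Conversely, suppose that $\psi:=\sqrt\Gamma/p$ is nondecreasing, and fix $\eta\in(0,1)$.
Choose $\kappa_-=\kappa_1<\cdots<\kappa_{m+1}=\kappa_+$ with $\psi(\kappa_{j+1})-\psi(\kappa_j)\le\eta$ for all $j$.
Put $\bar u_1:=\psi(\kappa_1)$ and $\bar u_j:=\psi(\kappa_j)-\psi(\kappa_{j-1})+\eta/m$ for $2\le j\le m$.
Define
\[
c_j(\kappa):=\bar u_j\min\big\{1,(\kappa/\kappa_j)^{D/2}\big\},\qquad\Psi:=\sum_{j=1}^mc_j .
\]
On $[\kappa_l,\kappa_{l+1}]$, the terms with $j\le l$ sum to $\psi(\kappa_l)+(l-1)\eta/m$.
The term $j=l+1$, if present, lies in $[0,\eta+\eta/m]$.
The remaining terms tend to zero uniformly as $D\to\infty$.
So we can fix $D$ such that $|\Psi-\psi|\le3\eta$ on $J$.

Consider the delay line with these $D$ and $\bar u_j$, and with the functions
\[
f_0(y):=\Big(1-\sum_{j=1}^my_j\Big)\Big/\eta,\qquad f_j(y):=\kappa_j^{D/2}y_j/\bar u_j\quad(1\le j\le m).
\]
If $OP(\gamma,\kappa)$ is feasible, Lemma~\ref{lem:line}(a) gives $\sqrt\gamma\,|y_j|\le pc_j(\kappa)$ and $\sqrt\gamma\,|1-\sum_jy_j|\le p\eta$.
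Adding these inequalities gives $\sqrt\gamma\le p(\Psi(\kappa)+\eta)$.

In the other direction, for $\kappa\in J$ take $y_j:=c_j(\kappa)/\Psi(\kappa)$ and $\sqrt\gamma:=(1-\eta)p\Psi(\kappa)$.
Then $\|y\|\le1$, $f_0(y)=0$, $\sqrt\gamma\,|y_j|\le p\bar u_j$ and $\sqrt\gamma\,|f_j(y)|\le(1-\eta)p\kappa^{D/2}$.
Since $J$ is compact, the hypotheses of Lemma~\ref{lem:line}(b) hold for all $\kappa\in J$ once $M$, and then $\rho$, are large enough.
For this instance,
\[
(1-\eta)\Psi\le\sqrt{\gamma^*}/p\le\Psi+\eta\qquad\text{on }J .
\]
As $\eta\to0$, these profiles converge uniformly to $p^2\psi^2=\Gamma$.
$\hfill\blacksquare$

\medskip
{\bf Proof of Corollary~\ref{cor:query}}:
For the upper bound, query $\gamma=1$ at the points $p_i:=p(\kappa_+)(1+\varepsilon)^{i/2}$, $0\le i<\lceil H\rceil$.
Every $p\in p(J)$ lies in $[p_i,\sqrt{1+\varepsilon}\,p_i]$ for some $i$.
By~\eqref{eq:mono}, feasibility at $p$ with $\gamma=1+\varepsilon$ implies feasibility at $p_i$ with $\gamma=1$.

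For the lower bound, answer ``feasible'' exactly to the queries with $\gamma<1$.
Given finitely many queries, let $\gamma_1\in(0,1)$ exceed all queried values of $\gamma$ that are below $1$.
The constant function $\Gamma_0\equiv\gamma_1$ meets the condition of Theorem~\ref{thm:profile}.
An instance whose profile is close enough to $\Gamma_0$ produces the given answers, and in it $OP(1,\kappa)$ is infeasible throughout $J$.

Suppose that the algorithm always makes fewer than $H-1$ queries.
Then it also stops within that many queries on these answers.
The queried values of $\kappa$ cut $J$ into fewer than $H$ intervals.
So there is an interval $(\kappa_a,\kappa_b)\subset J$ that contains no query and satisfies $p(\kappa_a)^2/p(\kappa_b)^2>1+\varepsilon$.
Take $\gamma_1$ close to $1$ and $\kappa_c\in(\kappa_a,\kappa_b)$ close to $\kappa_a$, so that $\gamma_1p(\kappa_c)^2/p(\kappa_b)^2>1+\varepsilon$.
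Let $\Gamma_1$ be the continuous function that equals $\gamma_1$ outside $(\kappa_a,\kappa_b)$, and for which $\Gamma_1/p^2$ is affine on $[\kappa_a,\kappa_c]$ and constant on $[\kappa_c,\kappa_b]$.
Then $\Gamma_1/p^2$ is nondecreasing, and $\Gamma_1(\kappa_c)>1+\varepsilon$.
An instance whose profile is close enough to $\Gamma_1$ produces the same answers, and in it $OP(1+\varepsilon,\kappa_c)$ is feasible.
The algorithm is therefore wrong on one of the two instances.
$\hfill\blacksquare$

\end{document}
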